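# Traffic of Periodic Event-Triggered Control Systems Near the Origin Under Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The traffic model of Fu and Mazo for periodic event-triggered control (PETC) cuts the state space with cones and concentric spheres. Inside the innermost sphere, where a finite-energy perturbation eventually leaves the state, its lower bound on the inter-event time is just the sampling period $h$. We determine the traffic generated there by bounded zero-mean perturbations that are independent across sampling periods and have a slowly varying amplitude. Consider a quadratically stable loop with a static controller and a relative threshold, whose outputs satisfy an excitation condition. As $h\to0$, its long-run event rate is almost surely of order $h^{-1/2}$ for one output, $\log(1/h)$ for two, and $1$ for three or more, whatever the amplitude. We also find the order of the traffic in each small ring and at each small time scale. For two outputs with full-rank direct excitation, the inter-event times are asymptotically log-uniform. The upper bounds on the rate extend to dynamic controllers.

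## I. Introduction

A control loop closed over a wireless network pays for each transmission with channel time and battery charge. Event-triggered control (ETC) lowers this cost by transmitting only when the held data have become inaccurate. The standard rule compares the error with a fixed fraction of the current signal [2]. In periodic event-triggered control (PETC) [3], the comparison is made once every $h$ seconds.

A scheduler can exploit the resulting silences only if it has a model of the traffic. Kolarijani and Mazo [4] built such models from a partition of the state space into cones. Fu and Mazo [1] treated PETC with perturbations in $\mathcal L_2\cap\mathcal L_\infty$ by adding concentric spheres, which gives the partition the shape of a dartboard. Matrix inequalities then bound the inter-event times in each ring. In the centre they only obtain the trivial lower bound $h$. Yet a stable loop driven by a finite-energy perturbation ends up in the centre and stays there. This raises a question: *if the rings are continued inwards, how much traffic does each one carry, and what is the total?*

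The worst case is discouraging. Borgers and Heemels [5] showed that arbitrarily small perturbations destroy the minimum inter-event time of relative thresholds. When a waiting time is imposed, such rules have been observed to transmit almost periodically near the origin [6]. The finer analyses of traffic in [7], [8], [9] concern unperturbed loops. For random perturbations, the closest works are [10], which computes numerical bounds at a fixed $h$, and [11], which computes the rate of a scalar loop. Both use an absolute threshold, for which the origin plays no special role. An effect of dimension on the control cost under absolute thresholds appears in [12].

In this work we answer the question for random perturbations, which can be taken within the class allowed in [1]. We assume quadratic stability and an excitation condition. For a static controller with $m$ outputs, a small ring of normalized radius $r$ carries events at a rate of order $r^{m-2}$, down to $r\approx\sqrt h$. The total rate is therefore of order $h^{-1/2}$, $\log(1/h)$ or $1$, for $m=1$, $m=2$ or $m\ge3$. In particular, such a loop does not degenerate to periodic sampling, since the fraction of samples it transmits tends to zero with $h$. To our knowledge, these are the first sharp rates for relative thresholds under additive random perturbations.

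The three regimes are those of Pólya's theorem on the returns of a random walk. The main difficulty is that the drift depends discontinuously on the past, while the perturbation may have low rank and no density. We handle this with an occupation estimate that is uniform in $h$. It is a discrete counterpart of density estimates for diffusions [13], [14], and uses Lindeberg's replacement method. For $m=2$ we also use a logarithmic test function, as in [15], and view the events as a variant of the walk on spheres [16].

Section II fixes the notation and Section III states the problem. Section IV contains the results, which Section V illustrates. Section VI concludes. All proofs are in the Appendix.

## II. Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $|x|_P^2=x^{\mathrm T}Px$. The centred Gaussian density with covariance $S$ is $\phi_S$. The dilogarithm is $\mathrm{Li}_2(s)=\sum_{j\ge1}s^j/j^2$. We set

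$$\psi_1(h)=h^{-1/2},\qquad \psi_2(h)=\log(1/h),\qquad \psi_m(h)=1\quad(m\ge3).$$

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $h$, the initial state, or the amplitude of the perturbation. The relation $f\asymp g$ means $cg\le f\le Cg$. Terms $O(\cdot)$ and $o(\cdot)$ have deterministic bounds with the same independence, and $o(\cdot)$ refers to $h\to0$. Throughout, $h$ is sufficiently small.

We do not assume that time averages converge. Instead, $\operatorname{Lim}$ denotes the limit as $K\to\infty$ along a free ultrafilter. For fixed parameters, every statement below holds with probability one, simultaneously for all ultrafilters. Hence **each bound on an average holds for both its lower and its upper limit**.

We use the martingale strong law, the Azuma–Hoeffding maximal inequality, the Paley–Zygmund inequality and Donsker's theorem in their standard forms.

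## III. Problem definition

As in [1], [3], the plant and the controller are

$$\dot\xi_p=A_p\xi_p+B_p\hat v+Ew,\qquad y=C_p\xi_p,\tag{1}$$

$$\xi_{c,k+1}=A_c\xi_{c,k}+B_c\hat y_k,\qquad v=C_c\xi_c+D_c\hat y,\tag{2}$$

with $\xi_p\in\mathbb R^n$ and $y\in\mathbb R^m$. The index $k$ refers to time $kh$. The controller is *static* if it has no state.

Let $\xi=(\xi_p,\xi_c)$ and let $\hat\xi$ be its value at the latest event. The held signals are $\hat y=C_p\hat\xi_p$ and $\hat v=C_c\hat\xi_c+D_c\hat y$. Call the pair $(\xi,\hat\xi)$ *quiet* if

$$|y-\hat y|^2+|v-\hat v|^2\le\sigma^2\left(|y|^2+\iota|v|^2\right),\qquad\iota\in\{0,1\}.\tag{3}$$

The rule of [1] has $\iota=1$. Static state feedback with $\iota=0$ gives the rule of [2].

Events occur at samples $0=k_0<k_1<\cdots$. Here $k_{b+1}$ is the first $k>k_b$ at which $(\xi_k,\xi_{k_b})$ is not quiet or $(k-k_b)h\ge\bar\tau(\xi_{k_b})$. The function $\bar\tau$ is the regional maximum allowable event interval of [1]. It may be any measurable function with values in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$. The inter-event times are $\tau_b=(k_{b+1}-k_b)h$.

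For $w=0$, one sampling step has the form $\xi\mapsto\xi+hF_h(\xi,\hat\xi)$ with $F_h$ linear.

**Assumption III.1 (Quadratic stability).** We have $0<\sigma<1$ and $\iota\sigma\|D_c\|<1$. Only $A_c$, $B_c$ and $\bar\tau$ may depend on $h$, and $\|A_c-I\|+\|B_c\|\le Ch$. There are $P\succ0$ and $\lambda>0$ such that, for all small $h$ and all quiet pairs,

$$|\xi+hF_h(\xi,\hat\xi)|_P\le(1-\lambda h)|\xi|_P .$$

This holds for small $\sigma$ when (2) is a stabilizing static gain or the discretization of a stabilizing continuous-time controller. Indeed, $F_h$ then differs from the nominal closed-loop vector field by $O(\sigma+h)|\xi|$ on quiet pairs.

**Assumption III.2 (Perturbation).** On $[kh,(k+1)h)$ we have $w=a_k\omega_k$. The $\omega_k$ are independent and have a fixed bounded law with zero mean and identity covariance. The amplitudes $a_k>0$ are deterministic, and $a_{k+1}/a_k\to1$.

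Constant amplitudes are allowed. So is $a_k=a/(k+1)$, for which every realization lies in $\mathcal L_2\cap\mathcal L_\infty$, with both norms as small as desired.

**Assumption III.3 (Excitation).** Let $\mathcal V_i=\sum_{l\le i}\operatorname{im}(C_pA_p^lE)$. Then $C_pE\ne0$, $\mathcal V_{n-1}=\mathbb R^m$, and $\operatorname{im}(C_pA_p^iB_p)\subseteq\mathcal V_i$ for $0\le i<n$.

Thus the perturbation reaches every output direction, and does so at least as directly as the control input. Either of the following is sufficient:

- $C_pE$ has rank $m$.
- $C_p=I$, the pair $(A_p,B_p)$ is controllable, and $E=B_p$.

In the second case the perturbation may be scalar, however large $m$ is.

For bounded sequences indexed by samples and by events, define

$$\langle Z_k\rangle=\operatorname{Lim}\frac1K\sum_{k<K}Z_k,\qquad \nu[Z_b]=\operatorname{Lim}\frac1{Kh}\sum_{b:\,k_b<K}Z_b .$$

For indicators we write $\mu(\cdot)$ and $\nu(\cdot)$. Thus $\mu$ is the fraction of samples with a given property, and $\nu$ is the number of events per unit time with that property. The total event rate is $\nu_h=\nu[1]$.

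**Problem III.4.** Find the order of $\nu_h$ as $h\to0$, and its distribution over rings and over inter-event times.

## IV. Analysis of the central region

### A. State set

Write $\hat\xi_k$ for the held state after the decision at sample $k$. We magnify the centre of the partition by setting

$$x_k=\frac{\xi_k}{a_k\sqrt h},\qquad z_k=\frac{y_k}{a_k\sqrt h},\qquad d_k=\frac{F_h(\xi_k,\hat\xi_k)}{a_k\sqrt h}.$$

Let $E_h$ be $h^{-1}\int_0^he^{A_pt}E\,dt$, with zero rows added for the controller. Then

$$x_{k+1}=\frac{a_k}{a_{k+1}}\left(x_k+hd_k+\sqrt h\,E_h\omega_k\right).\tag{4}$$

The *radius* of event $b$ is $R_b=\max\{|z_{k_b}|,\sqrt h\}$. For state feedback, the sets $r\le|z|<r'$ are rescaled rings of [1].

**Lemma IV.1.** Under Assumptions III.1 and III.2, $\langle e^{c|x_k|^2}\rangle\le C$.

**Lemma IV.2 (Occupation).** Under Assumptions III.1–III.3, there is a constant $L$ such that

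$$\mu(|z_k|\le r)\le Cr^m\quad(r\ge\sqrt h),\qquad \mu(|z_k|\le r)\ge cr^m\quad(L\sqrt h\le r\le1).$$

### B. Regional event rates

We first convert time spent in a region into events.

**Lemma IV.3.** Under Assumptions III.1–III.3, for $\sqrt h\le r\le1$ and $\ell\ge0$,

$$\nu(r\le R_b<2r)\le Cr^{m-2},\qquad \nu(R_b\ge r,\ |x_{k_b}|\ge\ell)\le Cr^{-2}e^{-c\ell^2}.$$

Call event $b$ *regular* if $|x_{k_b}|\le R_b^{-1/2}$. Summing the second bound over dyadic rings gives

$$\nu(b\text{ is not regular},\ R_b\le r)\le Ce^{-c/r},\qquad\sqrt h\le r\le1.\tag{5}$$

The next lemma says that a regular event of small radius $R$ is followed by a silence of order $R^2$. Let $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on $\omega_0,\dots,\omega_{k-1}$.

**Lemma IV.4.** Let Assumptions III.1–III.3 hold and let the controller be static. There is $c_0>0$ such that, for all large $b$ and all $s>0$:

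1. If $b$ is regular, then $\mathbb P_{k_b}(\tau_b\ge s)\le Ce^{-c\sqrt s/R_b}$.
2. If $s\le c_0$ and $s|x_{k_b}|\le c_0R_b$, then $\mathbb P_{k_b}(\tau_b\le s)\le Ce^{-cR_b^2/s}$.

**Theorem IV.5 (Traffic per ring and per time scale).** Let Assumptions III.1–III.3 hold and let the controller be static. There are constants $\kappa,\kappa'>1$ and $L,r_0,s_0>0$ such that

$$\nu(r\le R_b<\kappa r)\asymp r^{m-2}\qquad\text{for }L\sqrt h\le r\le r_0,$$

$$\nu(s\le\tau_b<\kappa's)\asymp s^{m/2-1}\qquad\text{for }Lh\le s\le s_0 .$$

**Remark IV.6.** This indicates where the spheres of a traffic model are needed. For $m\ge3$, a central region of normalized radius $r\geq\sqrt h$ contains only a share $O(r^{m-2})$ of the events, uniformly in $h$. For $m=2$, the rings between $L\sqrt h$ and $r_0$ all carry comparable traffic. For $m=1$, the traffic concentrates where $|y_k|$ is of order $a_kh$, the displacement caused by one period of perturbation.

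### C. Two outputs

The critical case admits exact asymptotics. Let the controller be static, $m=2$, and $\Sigma=C_pEE^{\mathrm T}C_p^{\mathrm T}\succ0$. Put $\zeta_k=\Sigma^{-1/2}z_k$ and $\beta_k=\Sigma^{-1/2}C_pd_k$, and define

$$\delta_h=-\left\langle\frac{\zeta_k^{\mathrm T}\beta_k}{h+|\zeta_k|^2}\right\rangle .$$

This is the mean rate at which the drift decreases $\log|\zeta|$, regularized at the origin.

**Theorem IV.7 (Log-uniform law).** In this setting, under Assumptions III.1 and III.2,

$$\frac{\nu(\tau_b\ge h^\alpha)}{\nu_h}=\alpha+o(1)\qquad\text{for each }\alpha\in(0,1).$$

Moreover, $\delta_h\asymp1$ and

$$\nu_h=(1+o(1))\,\frac{\delta_h}{\bar q}\,\log\frac1h ,$$

where $\bar q>0$ depends only on $\Sigma$ and the rule (3). If $\iota=0$ and $\Sigma$ is a multiple of the identity, then $\bar q=\frac12\mathrm{Li}_2(\sigma^2)$.

Thus $\log\tau_b/\log h$ becomes uniform on $[0,1]$. Within these assumptions, the limit does not depend on the plant, the gain, the threshold or the law of the perturbation.

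### D. Main result

**Theorem IV.8.** Let Assumptions III.1 and III.2 hold.

1. Under Assumption III.3, $\nu_h\le C\psi_m(h)$. If in addition the controller is static or $m\ge3$, then

$$\nu_h\asymp\begin{cases}h^{-1/2},&m=1,\\ \log(1/h),&m=2,\\ 1,&m\ge3.\end{cases}$$

2. Without Assumption III.3, if $m'=\operatorname{rank}(C_pE)\ge1$, then $\nu_h\le C\psi_{m'}(h)$.

## V. Examples

Take $A_p=B_p=C_p=E=I_m$, the static gain $D_c=-3I_m$, $\iota=0$ and $\sigma=0.1$. Then

$$F_h(\xi,\hat\xi)=\frac{e^h-1}{h}\left(-2\xi+3(\xi-\hat\xi)\right),$$

so Assumption III.1 holds with $P=I$ and $\lambda=1.7$.

The central bound $h$ of [1] is sharp here in the worst case. From a small nonzero initial state, a small geometrically decaying perturbation can enforce $\xi_{k+1}=-\xi_k/2$. Every sample is then an event, for every $m$.

Under Assumption III.2 the rate is instead of order $\psi_m(h)$. Three such scalar loops that trigger separately therefore produce a rate of order $h^{-1/2}$, while the same loops under one joint condition produce a bounded rate. For $m=2$, Lemma IV.2 and (3) give $|\delta_h-2|\le0.3+o(1)$. Theorem IV.7 then yields, for all sufficiently small $h$,

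$$339\log(1/h)\le\nu_h\le459\log(1/h).$$

Next take the state-feedback loop of [1], with a small $\sigma$:

$$A_p=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B_p=\begin{bmatrix}0\\1\end{bmatrix},\qquad D_c=\begin{bmatrix}1&-4\end{bmatrix}.$$

Both $E=I$ and $E=B_p$ give $\nu_h\asymp\log(1/h)$. The choice $E=[1\ \ 0]^{\mathrm T}$ made in [1] violates Assumption III.3, and for it we obtain only $\nu_h=O(h^{-1/2})$.

## VI. Conclusion

We have described the traffic that random perturbations generate in the centre of the partition of [1]. For static controllers, under quadratic stability and excitation, its order is set by the number of outputs. With three or more outputs, a purely relative threshold keeps the mean rate bounded however fast the sensors sample.

The results are asymptotic in $h$ for fixed $\sigma$, and the constants in the order estimates are not explicit. The exact order remains open for dynamic controllers with $m\le2$, and in general when Assumption III.3 fails. Perturbations correlated over many samples are another natural extension.

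## Appendix

**Preliminary facts.** Finitely many indices do not affect an average, so we always take $k$ and $b$ large, depending on $h$. An inter-event interval has at most $\tau_+/h+1$ samples. Over this many samples, $a_k/a_{k_b}\to1$ uniformly.

Condition (3) and Assumption III.1 have three elementary consequences.

- A quiet pair satisfies $|\hat y|+|\hat v|\le C|\xi|$. Hence $|d_k|\le C|x_k|$.
- A pair that is not quiet satisfies $C|\xi-\hat\xi|>\sigma|y|$, and hence $|\xi-\hat\xi|\ge c|\hat y|$. For a static controller it satisfies $|y-\hat y|\ge\sigma|\hat y|/2$.
- For a static controller, a quiet pair satisfies $|y|\asymp|\hat y|$.

In the static case there is therefore a constant $\Lambda$ with

$$\Lambda^{-1}|z_{k_b}|\le|z_k|\le\Lambda|z_{k_b}|,\qquad k_b\le k<k_{b+1}.\tag{6}$$

By (4), $|x_{k+1}|_P\le(1-\lambda h/2)|x_k|_P+C\sqrt h$ for large $k$. So $(x_k)$ has a deterministic bound, and eventually

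$$|x_k|\le Ch^{-1/2},\qquad|x_{k+1}-x_k|\le C\sqrt h.\tag{7}$$

Averages of bounded martingale differences tend to zero almost surely. Since $a_k/a_{k+1}\to1$, every continuous $f$ satisfies

$$\langle f(x_k)\rangle=\left\langle\mathbb E_kf(x_k+hd_k+\sqrt hE_h\omega_k)\right\rangle.\tag{8}$$

For bounded $Z_b$ determined by sample $k_{b+1}$, and for bounded $Z'_k$, the same law and a regrouping of terms give

$$\nu[Z_b]=\nu[\mathbb E_{k_b}Z_b],\qquad\langle Z'_k\rangle=\nu\Big[h\sum_{k_b\le k<k_{b+1}}Z'_k\Big].\tag{9}$$

Each proof uses countably many instances of these identities, extended by continuity where needed. Also, $f\mapsto\langle f(x_k)\rangle$ is integration against a compactly supported probability measure when $f$ is continuous, so Fubini's theorem applies.

Finally, define the *free motion* after event $b$, for $ih\le\tau_++h$, by $\tilde x_0=x_{k_b}$ and

$$\tilde x_{i+1}=\tilde x_i+hF_h(\tilde x_i,\tilde x_0)+E_h(W_{i+1}-W_i),\qquad W_i=\sqrt h\sum_{l<i}\frac{a_{k_b+l}}{a_{k_b}}\,\omega_{k_b+l}.$$

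Up to and including the next event, $\tilde x_i=(a_{k_b+i}/a_{k_b})\,x_{k_b+i}$.

**Proof of Lemma IV.1.** Let $f(x)=\exp(\varepsilon|x|_P^2)$ and $x'=x_k+hd_k$. For small fixed $\varepsilon$, Hoeffding's lemma and Assumption III.1 give

$$\mathbb E_kf(x'+\sqrt hE_h\omega_k)\le e^{\varepsilon(1+C\varepsilon h)|x'|_P^2+C\varepsilon h}\le f(x_k)\,e^{\varepsilon h(C-\lambda|x_k|_P^2)}.$$

Separating the cases $\lambda|x_k|_P^2\ge C+1$ and $\lambda|x_k|_P^2<C+1$, we bound the right side by $(1-ch)f(x_k)+Ch$. Now apply (8). ∎

In particular, $\langle(1+|x_k|^2)\mathbf 1\{|x_k|\ge\ell\}\rangle\le Ce^{-c\ell^2}$.

**Proof of Lemma IV.2.** Fix $L_0\sqrt h\le r\le1$, with $L_0$ large. The constants in Steps 1–4 do not depend on $L_0$. Let $H_j$ and $G_j$ be the means over $[jh,(j+1)h]$ of $C_pe^{A_pt}E$ and $C_pe^{A_pt}B_p$. For $0\le j\le J=\lceil1/h\rceil$, put

$$S_j=r^2I+h\sum_{i<j}H_iH_i^{\mathrm T},\qquad t_j=r^2+jh,\qquad\epsilon_j=\sqrt{h/t_j}\le1/L_0 .$$

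*Step 1: Gramian estimates.* We claim that

$$\|S_j^{-1/2}H_j\|+\|S_j^{-1/2}G_j\|\le Ct_j^{-1/2},\qquad S_j\succeq ct_j^{2n-1}I.\tag{10}$$

For a unit vector $\theta$ and $N\in\{E,B_p\}$, let $f(t)=\theta^{\mathrm T}C_pe^{A_pt}N$. Uniformly for $0<t\le2$,

$$\sup_{[0,t]}|f|\asymp\sup_{[0,2t]}\left(|f|+t|f'|\right)\asymp\sum_{i<n}t^i|\theta^{\mathrm T}C_pA_p^iN|.\tag{11}$$

Indeed, $s\mapsto f(ts)$ solves a monic linear differential equation of order $n$ whose coefficients range over a compact set. The three quantities are norms of its initial data that depend continuously on those coefficients.

Let $\pi_t$ be the last sum in (11) for $N=E$. Assumption III.3 gives $\pi_t\ge ct^{n-1}$, and it bounds the sum for $N=B_p$ by $C\pi_t$. For $t=jh>0$ we get $|\theta^{\mathrm T}H_j|+|\theta^{\mathrm T}G_j|\le C\pi_t$.

By (11), some entry of $\theta^{\mathrm T}C_pe^{A_ps}E$ has constant sign and modulus at least $c\pi_t$ on a subinterval of $[0,t]$ of length $ct$. So for $j$ above a constant $j_0$,

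$$\theta^{\mathrm T}S_j\theta\ge r^2+ct\pi_t^2 .$$

Since $H_j$ and $G_j$ are bounded, (10) follows for these $j$. For $j\le j_0$ it follows from $S_j\succeq r^2I$ and $t_j\le Cr^2$.

As consequences, $(\det S_j)^{-1/2}\le Ct_j^{-mn}$ and, for large $L_0$, $S_j\preceq S_{j+1}\preceq2S_j$.

*Step 2: A recursion.* Let $p_k$ be the plant part of $x_k$. For $\eta\in\mathbb R^m$ define

$$f_j(\eta)=\left\langle\phi_{S_j}(C_pe^{A_pjh}p_k-\eta)\right\rangle,\qquad M_j=\sup_\eta f_j(\eta).$$

Put $Y_k=C_pe^{A_p(j+1)h}p_k-\eta$ and $\bar v_k=\hat v_k/(a_k\sqrt h)$. Let $\gamma$ be a standard Gaussian vector. By (8) and by Gaussian convolution, respectively,

$$f_j(\eta)=\left\langle\mathbb E_k\phi_{S_j}(Y_k+hG_j\bar v_k+\sqrt hH_j\omega_k)\right\rangle,\qquad f_{j+1}(\eta)=\left\langle\mathbb E_\gamma\phi_{S_j}(Y_k+\sqrt hH_j\gamma)\right\rangle .$$

Multiply the arguments by $S_j^{-1/2}$ and write $Z_k=S_j^{-1/2}Y_k$. By (10) and (7), the drift term now has norm at most $Cht_j^{-1/2}|x_k|\le C\epsilon_j$. The matrix multiplying $\omega_k$ or $\gamma$ has norm at most $C\epsilon_j$.

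Remove the drift by the mean value theorem, and then expand to second order around $Z_k$. The first two moments of $\omega_k$ and $\gamma$ agree. The derivatives of $\phi_I$ of order at most three, evaluated at $Z+Z'$, are bounded by $Ce^{-|Z|^2/4+|Z'|^2}$. Therefore

$$|f_j(\eta)-f_{j+1}(\eta)|\le Cht_j^{-1/2}\langle|x_k|\Delta_k\rangle+C\epsilon_j^3\langle\phi_{2S_{j+1}}(Y_k)\rangle,\tag{12}$$

where

$$\Delta_k=(\det S_j)^{-1/2}\sup_{|Z'|\le C\epsilon_j}|\nabla\phi_I(Z_k+Z')|\le C\phi_{2S_{j+1}}(Y_k).$$

*Step 3: Upper bound.* Since $\phi_{2S}=\phi_S*\phi_S$, we have $\langle\phi_{2S_{j+1}}(Y_k)\rangle\le M_{j+1}$. Split at $|x_k|=t_j^{-1/4}$, and use Lemma IV.1 together with $\Delta_k\le Ct_j^{-mn}$. This gives $\langle|x_k|\Delta_k\rangle\le Ct_j^{-1/4}M_{j+1}+C$. Hence

$$|f_j(\eta)-f_{j+1}(\eta)|\le C\left(ht_j^{-3/4}+\epsilon_j^3\right)(1+M_{j+1}).$$

The factors $ht_j^{-3/4}+\epsilon_j^3$ with $j<i$ sum to at most $C(t_i^{1/4}+1/L_0)$. Also $M_J\le C$ by (10). The discrete Gronwall inequality gives, for all $i\le J$,

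$$M_i\le C,\qquad|f_0(0)-f_i(0)|\le C\left(t_i^{1/4}+1/L_0\right).\tag{13}$$

*Step 4: Lower bound.* Take $\eta=0$ and $1\le\ell\le1/\epsilon_j$. If $|Z_k|\le\ell$, then $\Delta_k\le C\ell\phi_{S_{j+1}}(Y_k)$. Otherwise $\Delta_k\le Ct_j^{-mn}e^{-\ell^2/4}$. Splitting also at $|x_k|=\ell$, we obtain

$$\langle|x_k|\Delta_k\rangle\le C\ell^2f_{j+1}(0)+Ct_j^{-mn}e^{-c\ell^2}.\tag{14}$$

Suppose that $t_j\ge h^{1/4}$ and $f_{j+1}(0)\ge e^{-u}$, with $1\le u\le\frac14\log(1/h)$. Choose $\ell^2=C_1ut_j^{-1/4}$, where the constant $C_1$ is large enough to make the last term of (14) at most $Ce^{-u}$. For small $h$ we have $\ell\epsilon_j\le1$. Moreover, $\epsilon_j^3\le ht_j^{-1/2}h^{1/4}\le ht_j^{-1/2}e^{-u}$. Since $uht_j^{-3/4}=o(1)$, (12) yields

$$f_j(0)\ge e^{-u}\left(1-Cuht_j^{-3/4}\right)\ge\exp\left(-u\,(1+2Cht_j^{-3/4})\right).$$

Lemma IV.1 and $cI\preceq S_J\preceq CI$ give $f_J(0)\ge c$. The product $\prod_j(1+2Cht_j^{-3/4})$ is bounded by a constant. So under downward induction from $J$, the exponent $u$ stays bounded, and hence stays below $\frac14\log(1/h)$.

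We conclude that $f_i(0)\ge c$ at the least $i$ with $t_i\ge h^{1/4}$. If $i>0$, then (13) gives $f_0(0)\ge c-C(h^{1/16}+1/L_0)$. Fixing $L_0$ large, we have $f_0(0)\asymp1$, that is,

$$\left\langle e^{-|z_k|^2/(2r^2)}\right\rangle\asymp r^m.\tag{15}$$

*Step 5: Balls.* The upper bound of the lemma follows from (15) for $L_0\sqrt h\le r\le1$. It extends to all $r\ge\sqrt h$ after enlarging $C$. By that bound, the samples with $|z_k|>Ar$ contribute at most

$$Cr^m\sum_{i\ge0}(2^{i+1}A)^me^{-4^iA^2/2}$$

to (15). For a large constant $A$, this is less than half the lower bound in (15). Hence $\mu(|z_k|\le Ar)\ge cr^m$, and we take $L=AL_0$. ∎

**Proof of Lemma IV.3.** Let $\mathcal A$ be a Borel set of normalized states on which $|z|\ge r$. We claim that

$$\nu(x_{k_b}\in\mathcal A)\le C\left\langle(r^{-2}+|x_k|^2)\,\mathbf 1\{\operatorname{dist}(x_k,\mathcal A)\le r\}\right\rangle.\tag{16}$$

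For an event in $\mathcal A$, put $Q_i=|\tilde x_i-\tilde x_0|^2+ih$. Let $i^*$ be the first $i$ with $Q_i\ge c_1^2r^2$. For a small constant $c_1\le1/2$ we have $k_b+i^*\le k_{b+1}$. This is because a threshold crossing needs a displacement of at least $cr$, and a forced event needs time $\tau_-$.

For $i<i^*$ and $k=k_b+i$, we have $\operatorname{dist}(x_k,\mathcal A)\le r$. By (7), also

$$\mathbb E_kQ_{i+1}-Q_i\le C\left(hr|x_k|+h^2|x_k|^2+h\right)\le Ch\left(1+r^2|x_k|^2\right).$$

Optional stopping gives

$$1\le C\,\mathbb E_{k_b}\sum_{k_b\le k<k_b+i^*}h\left(r^{-2}+|x_k|^2\right),$$

and (9) proves (16).

For $r>\sqrt h$, the second bound of the lemma follows from (16) and Lemma IV.1. For the first, (16) and Lemmas IV.1 and IV.2 give

$$\nu(r\le R_b<2r)\le Cr^{-2}\mu(|z_k|\le Cr)+C\left\langle|x_k|^2\mathbf 1\{|x_k|>1/r\}\right\rangle\le Cr^{m-2}.$$

For $r=\sqrt h$, use instead $\nu(x_{k_b}\in\mathcal A)\le\mu(x_k\in\mathcal A)/h$, which holds for every set $\mathcal A$. ∎

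**Proof of Lemma IV.4.** Write $R=R_b$, $\tilde z_i=C_p\tilde x_i$ and $W^*=\max_i|W_i|$. The Azuma–Hoeffding inequality gives

$$\mathbb P_{k_b}\Big(\max_{ih\le s}|W_i|\ge\ell\Big)\le Ce^{-c\ell^2/s},\qquad\mathbb P_{k_b}(W^*\ge\ell)\le Ce^{-c\ell^2}.\tag{17}$$

Gronwall's inequality gives $|\tilde x_i|\le C(|x_{k_b}|+W^*)$. With $H_0=C_pE_h$, it follows that

$$|\tilde z_i-\tilde z_l-H_0(W_i-W_l)|\le C|i-l|\,h\left(|x_{k_b}|+W^*\right).\tag{18}$$

1) We may assume that $s\le\tau_++h$ and that $R$ is small, since otherwise the bound is trivial. Divide the samples into blocks of length $\lceil AR^2/h\rceil$, where $A$ is a large constant. If $W^*\le R^{-1/2}$, the right side of (18) over one block is at most $CAR^{3/2}\le R$. By (6), the increment of $H_0W$ over any block completed before the next event then has norm at most $C_2R$, with $C_2$ independent of $A$.

These increments are independent. As $H_0\to C_pE\ne0$, their second moments are at least $cAR^2$. Their fourth moments are at most $CA^2R^4$. For large $A$, the Paley–Zygmund inequality shows that each exceeds $C_2R$ in norm with probability at least $c$. Hence

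$$\mathbb P_{k_b}(\tau_b\ge s)\le Ce^{-cs/R^2}+Ce^{-c/R}\le Ce^{-c\sqrt s/R}.$$

2) The case $R=\sqrt h$ is trivial because $\tau_b\ge h$. Otherwise take $c_0<\min\{\tau_-,1\}$. An event within time $s$ then requires $|\tilde z_i-\tilde z_0|\ge\sigma R/2$ for some $i$ with $ih\le s$. For small $c_0$, (18) forces $\max_{ih\le s}|W_i|\ge cR$ or $sW^*\ge cR$. Apply (17). ∎

**Proof of Theorem IV.5.** *Rings.* The upper bound follows from Lemma IV.3. For the lower bound, Lemma IV.2 allows us to fix $\kappa$ so that

$$\mu\left(\Lambda r<|z_k|\le\kappa r/(2\Lambda)\right)\ge r^m$$

in the stated range. By (6), the latest event at each such sample has $r\le R_b<\kappa r$. Lemma IV.4 gives $\mathbb E_{k_b}\tau_b\le Cr^2$ for the regular events in this ring. By (9) and (5),

$$r^m\le\nu\left[\tau_b\mathbf 1\{r\le R_b<\kappa r\}\right]\le Cr^2\,\nu(r\le R_b<\kappa r)+Ce^{-c/r}.$$

For small $r_0$ the last term is at most $r^m/2$.

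*Time scales.* Take $r=\sqrt{As}$ with $A$ a large constant. By Lemma IV.4, a regular event with $r\le R_b<\kappa r$ has $s\le\tau_b<A^2s$ with conditional probability at least $1/2$. The lower bound with $\kappa'=A^2$ follows from the ring estimate, (5) and (9), after adjusting $L$ and $s_0$.

For the upper bound, discard the irregular events with $R_b\le\sqrt s$. Discard also the events with $R_b\ge\sqrt s$ and $|x_{k_b}|\ge s^{-1/4}$. By (5) and Lemma IV.3, the discarded rate is at most $Cs^{-1}e^{-c/\sqrt s}\le Cs^{m/2-1}$.

To the remaining events apply part 1 of Lemma IV.4 if $R_b\le\sqrt s$, and part 2 at time $\kappa's$ otherwise. With $\rho$ ranging over the radii $2^i\sqrt h\le1$, Lemma IV.3 bounds their contribution by

$$C\sum_{\rho\le\sqrt s}\rho^{m-2}e^{-c\sqrt s/\rho}+C\sum_{\rho\ge\sqrt s/2}\rho^{m-2}e^{-c\rho^2/s}+Ce^{-c/s}\le Cs^{m/2-1}.\qquad∎$$

**Proof of Theorem IV.7.** Assumption III.3 holds because $\Sigma\succ0$. We measure time with the clock $h\sum|\zeta_k|^{-2}$, and then count the events per unit of that clock.

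*Step 1: The clock.* For $L\sqrt h\le r\le1$ with $L$ large, apply (8) to $V_r(\zeta)=\frac12\log(r^2+|\zeta|^2)$. Its gradient is $\zeta/(r^2+|\zeta|^2)$, and half its Laplacian is $r^2/(r^2+|\zeta|^2)^2$. Its derivatives of order $i=2,3$ are $O((r+|\zeta|)^{-i})$.

The increment of $\zeta$ in (8) is $O(\sqrt h)$, with mean $h\beta_k$ and covariance $h(I+O(h))$. Lemma IV.2 gives $\langle(r+|\zeta_k|)^{-3}\rangle\le C/r$. Taylor's formula and Lemma IV.1 therefore yield

$$\left\langle\frac{r^2}{(r^2+|\zeta_k|^2)^2}\right\rangle=-\left\langle\frac{\zeta_k^{\mathrm T}\beta_k}{r^2+|\zeta_k|^2}\right\rangle+O\left(\frac{\sqrt h}{r}\right).$$

The vectors $\zeta/(r^2+|\zeta|^2)$ and $\zeta/(h+|\zeta|^2)$ differ by at most $(h+|\zeta|^2)^{-1/2}\min\{1,r^2/|\zeta|^2\}$. By Lemma IV.2, the $3/2$ power of this quantity has average $O(r^{1/2})$. Hölder's inequality and $\langle|\beta_k|^3\rangle\le C$ give

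$$\left\langle\frac{r^2}{(r^2+|\zeta_k|^2)^2}\right\rangle=\delta_h+O\left(r^{1/3}+\frac{\sqrt h}r\right).\tag{19}$$

The left side is $\asymp1$ by Lemma IV.2. Taking $r=h^{1/4}$ shows that $\delta_h\asymp1$.

Fix $0<\alpha_2<\alpha_1<1$ and put $r_i=h^{\alpha_i/2}$. Integrate (19) against $2\,dr/r$ over $[r_1,r_2]$. On the left we obtain the average of

$$(r_1^2+|\zeta_k|^2)^{-1}-(r_2^2+|\zeta_k|^2)^{-1}.$$

This differs from $|\zeta_k|^{-2}\mathbf 1\{r_1\le|\zeta_k|<r_2\}$ by at most $\sum_i2r_i^2/(r_i^2+|\zeta_k|^2)^2$. Thus

$$\left\langle|\zeta_k|^{-2}\mathbf 1\{r_1\le|\zeta_k|<r_2\}\right\rangle=\delta_h(\alpha_1-\alpha_2)\log(1/h)+O(1).$$

Let $\chi_b=\mathbf 1\{r_1\le|\zeta_{k_b}|<r_2\}$. Put $I_b=h\sum_{k_b\le k<k_{b+1}}|\zeta_k|^{-2}$ if $\chi_b=1$, and $I_b=0$ otherwise. By (6), the indicator at a sample differs from the indicator at its latest event only when $|\zeta_k|\asymp r_1$ or $|\zeta_k|\asymp r_2$. Such samples contribute $O(1)$ by Lemma IV.2. So (9) gives

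$$\nu[I_b]=\delta_h(\alpha_1-\alpha_2)\log(1/h)+O(1).\tag{20}$$

*Step 2: The limiting chain.* In the coordinates $\zeta$, let $\mathcal D(\theta)$ be the set of outputs that are quiet when the unit vector $\theta$ is held. By (3) and Assumption III.1, these sets are homothetic closed ellipses that depend continuously on $\theta$. Each contains $\theta$ in its interior and excludes the origin.

Let $B$ be a planar Brownian motion started at $\theta$, and let $T$ be its exit time from $\mathcal D(\theta)$. Define

$$q(\theta)=\mathbb E\int_0^T|B_t|^{-2}dt,\qquad\mathcal Pg(\theta)=\mathbb E\,g(B_T/|B_T|).$$

The time $T$ has uniformly exponential tails, and $B$ leaves the ellipse immediately after reaching its boundary. Hence $q$ is continuous and positive, and $\mathcal P$ preserves continuity.

The Poisson kernels of the ellipses, seen from $\theta$, are uniformly bounded below. Radial projection is Lipschitz on $\partial\mathcal D(\theta)$, and its image covers an arc of fixed length centred at $\theta$. So $\mathcal P(\theta,\cdot)$ dominates a fixed multiple of arc length on that arc.

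Some power of $\mathcal P$ therefore satisfies Doeblin's condition, and $\mathcal P^jq$ converges uniformly and geometrically to a constant $\bar q>0$. The continuous function $g=\sum_{j\ge0}(\mathcal P^jq-\bar q)$ satisfies

$$q=\bar q+g-\mathcal Pg.\tag{21}$$

*Step 3: Counting events.* Let $\theta_b$ be the direction of $\zeta_{k_b}$, chosen arbitrarily at the origin. Uniformly over regular events with $\chi_b=1$ and $b$ large, we claim that

$$\mathbb E_{k_b}I_b=q(\theta_b)+o(1),\qquad\mathbb E_{k_b}g(\theta_{b+1})=\mathcal Pg(\theta_b)+o(1).\tag{22}$$

By compactness it suffices to check this along sequences with $h\to0$ and $\theta_b\to\theta$. Put $r=|\zeta_{k_b}|$, so that $r\to0$ and $r^2/h\to\infty$. Consider the path

$$t\mapsto r^{-1}\Sigma^{-1/2}\tilde z_{\lfloor r^2t/h\rfloor}.$$

By (18), its drift on bounded time intervals is $O(r^{1/2}+rW^*)$, which tends to zero in probability. By Donsker's theorem the path converges in law to $B$.

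In this time scale a forced event takes at least $\tau_-/r^2\to\infty$. The exit time, the exit point and the clock are almost surely continuous functionals of the limiting path and of $\theta$. Finally, $I_b\le C\tau_b/r^2$ is uniformly integrable by Lemma IV.4. This proves (22).

Irregular events contribute $o(1)$ to the averages below, by (5) and $I_b\le C/h$. Combining (9), (21) and (22),

$$\nu[I_b]=(\bar q+o(1))\,\nu[\chi_b]+\nu\left[\chi_b\left(g(\theta_b)-g(\theta_{b+1})\right)\right]+o(1).$$

Summation by parts bounds the middle term by $C\nu(\chi_{b+1}\ne\chi_b)$ in absolute value. By (6) and (7), $R_{b+1}\asymp R_b$. So a change of $\chi$ requires $R_b\asymp r_1$ or $R_b\asymp r_2$, which has rate $O(1)$ by Lemma IV.3. With (20),

$$\nu[\chi_b]=(\alpha_1-\alpha_2+o(1))\,\frac{\delta_h}{\bar q}\log\frac1h.\tag{23}$$

By Lemma IV.3, the events with $\chi_b=0$ have rate at most $C+C(\alpha_2+1-\alpha_1)\log(1/h)$. Letting first $h\to0$, and then $\alpha_2\to0$ and $\alpha_1\to1$, gives the formula for $\nu_h$.

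Now (23) says that $\log R_b^2/\log h$ is asymptotically uniform on $[0,1]$. For each $\varepsilon>0$, Lemma IV.4, (5) and (9) show that $h^\varepsilon\le\tau_b/R_b^2\le h^{-\varepsilon}$ for all but a fraction $o(1)$ of the events with $\chi_b=1$. Hence $\log\tau_b/\log h$ has the same limit law.

*Step 4: The isotropic constant.* Let $\iota=0$ and let $\Sigma$ be a multiple of the identity. Then $q$ is constant. Identifying the plane with $\mathbb C$, we have $\mathcal D(1)=\{\zeta:|1-1/\zeta|\le\sigma\}$. By conformal invariance, $1/B_T$ is uniform on the circle with centre $1$ and radius $\sigma$.

Up to time $T$, the process $\log|B_t|$ is a bounded martingale with quadratic variation $\int_0^t|B_s|^{-2}ds$. By Parseval's identity,

$$\bar q=\mathbb E\log^2|B_T|=\frac1{2\pi}\int_0^{2\pi}\log^2|1+\sigma e^{\mathrm i\varphi}|\,d\varphi=\frac12\sum_{j\ge1}\frac{\sigma^{2j}}{j^2}.\qquad∎$$

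**Proof of Theorem IV.8.** 1) Sum Lemma IV.3 over the radii $\rho=2^i\sqrt h\le1$, and use its second bound with $r=1$ and $\ell=0$. This gives

$$\nu_h\le C+C\sum_\rho\rho^{m-2}\le C\psi_m(h).$$

For $m\ge3$, the lower bound is $\nu_h\ge1/(\tau_++h)$. For a static controller and $m=1$, apply Theorem IV.5 at $r=L\sqrt h$. For $m=2$, add its lower bounds over the disjoint rings with inner radii $\kappa^iL\sqrt h\le r_0$. There are at least $c\log(1/h)$ of these.

2) Let the rows of $\Pi$ be an orthonormal basis of $\operatorname{im}(C_pE)$. Then $\Pi C_pE$ has full row rank $m'$, so the output $\Pi y$ satisfies Assumption III.3.

The proof of Lemma IV.2 uses the triggering rule only through Lemma IV.1, (7) and $|\bar v_k|\le C|x_k|$. It therefore applies to $\Pi z_k$. The proof of Lemma IV.3 applies as well, because a threshold crossing requires $|\xi-\hat\xi|\ge c|\hat y|\ge c|\Pi\hat y|$. Summing as in part 1 gives $\nu_h\le C\psi_{m'}(h)$. ∎
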